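# Polling the Drift: More Actions, Less Regret in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For drifting combinatorial semi-bandits with $d$ items, actions of size $m$, and variation budget $B_T$, Cheung, Simchi-Levi, and Zhu obtained the dynamic regret bound $\widetilde O(d^{1/3}m^{2/3}B_T^{1/3}T^{2/3})$. They proved it tight on a family of $d/m$ disjoint actions. We show that adding actions to this family can lower the minimax regret by a polynomial factor, although the benchmark becomes stronger and rewards may still be arbitrarily dependent. For every $\varepsilon>0$ we construct such enlargements, with $d=m^{4/3}$, whose regret is $\widetilde O(m(d/m)^{\varepsilon}B_T^{1/3}T^{2/3})$. Even full feedback cannot reduce the coefficient below order $m$. We also solve the problem in which one picks one of $a$ categories and then $m\ge b^3$ of its $bm$ items. Its minimax dynamic regret is $\widetilde\Theta\big(m(a^{1/3}b^{1/9}+b^{1/3})B_T^{1/3}T^{2/3}\big)$, whereas the general bound has coefficient $m(ab)^{1/3}$. Our algorithms poll a random sample of a category to learn its value without learning its best items. They also improve the classical $\sqrt{dmT}$ bound for stationary rewards.

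## 1. Introduction

In each of $T$ rounds, a decision-maker (DM) selects $m$ out of $d$ items subject to a combinatorial constraint, and earns the sum of their random rewards. Three features make this difficult.

- *Semi-bandit feedback:* she sees the rewards of the selected items only.
- *Dependence:* the rewards of a round may be arbitrarily correlated.
- *Drift:* the unknown mean rewards move, with total variation at most $B_T$.

The constraint is often hierarchical.

**Example 1 (Themed Display).** A retailer gives each newsletter one of $a$ themes and fills it with $m$ of the $bm$ products of that theme. Responses are recorded for each product shown, and tastes change.

**Example 2 (Staged Deployment).** A firm runs a campaign in a fixed number of regions, a fixed number of cities in each chosen region, and a fixed number of outlets in each chosen city.

Cheung, Simchi-Levi, and Zhu (2019, Section 8.4), henceforth CSZ, prove that a sliding-window upper confidence bound algorithm (SW-UCB) has dynamic regret $\widetilde O(m(d/m)^{1/3}B_T^{1/3}T^{2/3})$ on every action family. Their matching lower bound uses $d/m$ actions that partition the items. Call a family *tiling* if it contains such a partition. Both examples are tiling.

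One might expect the factor $(d/m)^{1/3}$ to be necessary for every tiling family. Any tile can be optimal, and it takes $d/m$ rounds to see every item once. The factor is indeed necessary for the smallest tiling family and for the largest, the family of all $m$-subsets. We show that it can almost vanish in between. Our contributions are as follows.

- We construct tiling families on which $(d/m)^{1/3}$ is replaced by $(d/m)^{\varepsilon}$ (Theorem 3). A lower bound for all tiling families shows that essentially no further gain is possible (Theorem 1).
- We determine the minimax dynamic regret of Example 1 up to logarithmic factors when $m\ge b^3$ (Theorems 2 and 4). The hard instance drifts on two time scales, and the matching algorithm forgets at two rates.
- We determine the stationary minimax regret of Example 1 (Theorem 5). The usual conversion from stationary to dynamic regret gives the wrong exponent for this family.

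Section 2 reviews the literature and Section 3 sets up the model. Section 4 gives the lower bounds. Sections 5–7 develop the estimator and the algorithms. Section 8 treats extensions and Section 9 concludes. Complete proofs are in the appendix.

## 2. Related Works

### 2.1. Stationary and Adversarial Semi-Bandits

In the worst case over families, the minimax regret is $\widetilde\Theta(\sqrt{dmT})$ (Audibert et al. 2014, Kveton et al. 2015). This rate is also tight for all $m$-subsets (see Lattimore et al. 2018). Sharper guarantees are known under independence or other information on the noise (Combes et al. 2015, Degenne and Perchet 2016, Wagenmaker et al. 2021). We assume no such information.

### 2.2. Semi-Bandits in Drifting Environments

Besbes et al. (2014) introduced variation budgets for multi-armed bandits. CSZ extended their rate to semi-bandits, and proposed the Bandit-over-Bandit (BOB) method for unknown budgets. Chen et al. (2021) treat nonlinear rewards and give parameter-free algorithms. We know of no earlier bound that polynomially improves the dependence on $(d,m)$ for a tiling family under arbitrary dependence.

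| Action family | Coefficient of $B_T^{1/3}T^{2/3}$ | Coefficient of $\sqrt T$ when $B_T=0$ |
|---|---|---|
| Disjoint actions (CSZ; Kveton et al. 2015) | $m(d/m)^{1/3}$ | $m(d/m)^{1/2}$ |
| Example 1, where $d/m=ab$ | $m(a^{1/3}b^{1/9}+b^{1/3})$ | $m(a^{1/2}b^{1/4}+b^{1/2})$ |
| Uniform hierarchy of height $h$ | at most $m(d/m)^{2/(3h)}$ | at most $m(d/m)^{1/h}$ |
| Every tiling family | at least $m+(dm)^{1/3}$ | at least $m+d^{1/2}$ |

*Table 1. Minimax regret, without logarithmic factors. The last three rows are proved here.*

### 2.3. Estimating a Value without Finding an Optimizer

It can be cheaper to estimate an optimal value than to attain it. Kong et al. (2020) show this for contextual bandits, and Maiti et al. (2026) use norm estimation to speed up best-arm identification in linear bandits. Closest to our estimator, Lau et al. (2023) compare groups of arms through quantiles of random samples. Our screening step adapts the accept/reject method of Bubeck et al. (2013).

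These works count samples. Here every sample also incurs regret, including the regret of playing inside a category that has not been learned. That cost is the source of the exponents $1/9$ and $1/4$.

## 3. Problem Formulation for Drifting Semi-Bandits

### 3.1. Notation

We write $[d]=\{1,\dots,d\}$, $\theta(X)=\sum_{i\in X}\theta(i)$, and $L=\lceil5\ln T\rceil$. The symbols $O$ and $\Omega$ hide absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\ln T$, whose exponent may depend on the height $h$ defined below.

### 3.2. Learning Protocol

The DM knows a family $\mathcal E$ of $m$-subsets of $[d]$. An oblivious adversary fixes the laws of independent vectors $W_1,\dots,W_T\in[0,1]^d$. Their means satisfy
$$\sum_{t<T}\|\theta_{t+1}-\theta_t\|_\infty\le B_T .$$
In round $t$ the DM picks $X_t\in\mathcal E$, possibly at random, and observes $W_t(i)$ for $i\in X_t$. Her dynamic regret is
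$$\mathbb E\sum_{t=1}^T\Big[\max_{X\in\mathcal E}\theta_t(X)-\theta_t(X_t)\Big],$$
and $\mathcal R^*(\mathcal E,B_T)$ denotes its minimax value. This is the model of CSZ. We assume $T\ge\max\{d,8\}$. Except where we set $B_T=0$, we also assume $1\le B_T\le T/d$.

### 3.3. Nested Families

A family is *tiling* if $d/m\ge2$ of its actions partition $[d]$.

A *nested family* is given by a rooted tree of height $h$ whose leaves are the items. A node of height $j$ has $k_jb_j$ children, for integers $k_j\ge1$ and $b_j\ge2$. The only action of a leaf is the leaf itself. An action of a node of height $j$ selects $k_j$ children and one action of each. The family consists of the actions of the root, so $m=\prod_jk_j$ and $d/m=\prod_jb_j$. Splitting each node's children into $b_j$ groups of size $k_j$ shows, by induction, that the family is tiling.

We use two cases.

- The *category family* $\mathcal C(a,b,m)$ has $(k_1,b_1)=(m,b)$ and $(k_2,b_2)=(1,a)$.
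- The *uniform family* $\mathcal N(h,k,b)$ has $(k_j,b_j)=(k,b)$ for all $j$.

## 4. Lower Bounds

The first bound limits what any enlargement of the CSZ instance can achieve.

**Theorem 1.** *Every tiling family satisfies*
$$\mathcal R^*(\mathcal E,B_T)=\Omega\Big(\big(m+(dm)^{1/3}\big)B_T^{1/3}T^{2/3}\Big).$$
*The bound $\Omega(mB_T^{1/3}T^{2/3})$ holds even if all of $W_t$ is revealed after each round.*

*Proof Sketch.* Two tiles give the first term. For the second, one tile is slightly better than the rest, and an action meets at most $m$ of the $d/m$ tiles. See Appendix B. ∎

**Theorem 2.** *If $m\ge b^3$, then*
$$\mathcal R^*(\mathcal C(a,b,m),B_T)=\Omega\Big(m\big(a^{1/3}b^{1/9}+b^{1/3}\big)B_T^{1/3}T^{2/3}\Big).$$

*Proof Sketch.* In each block of rounds, a random category gets a bonus $\delta$. Finding it takes about $\delta^{-2}$ visits to each of many categories. Every category also hides $m$ items with bonus $\lambda\delta$, which are redrawn every $\lambda$ blocks. The two perturbations use equal variation.

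Locating the hidden items takes about $b/(\lambda\delta)^2$ visits, while the search supplies $\lambda/\delta^2$. For $\lambda\approx b^{1/3}$, each visit therefore costs $m\lambda\delta$ rather than $m\delta$. See Appendix C. ∎

**Remark 1 (Minimax Regret Is Not Monotone).** Appendix C also proves the bound $\Omega(d^{1/3}m^{2/3}B_T^{1/3}T^{2/3})$ for the family of all $m$-subsets. Every nested family thus lies between two families for which the CSZ bound is tight.

## 5. The Polling Estimator

Let a set $U$ of size $u$ carry values $f_i\in[0,1]$, and let $\mathrm{top}_r(U)$ be the sum of the $r$ largest, where $1\le r\le u$. A *poll* draws a uniformly random subset $S\subseteq U$ of size $s\geq 1$ and obtains estimates $z_i\in[0,1]$ for $i\in S$. It returns
$$\Psi(z)=\int_0^1\min\Big\{r,\ \frac us\,\big|\{i\in S:z_i>y\}\big|\Big\}\,dy .$$

**Lemma 1.** *Suppose the values $f_i$, $i\in U$, lie in an interval of length $\rho$. With probability at least $1-2re^{-L}$ over $S$, every $z\in[0,1]^S$ satisfies*
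$$|\Psi(z)-\mathrm{top}_r(U)|\le r\max_{i\in S}|z_i-f_i|+\rho\min\Big\{r,\sqrt{3Lru/s}\Big\}.\tag{1}$$

The proof is in Appendix D. Estimation errors are multiplied only by $r$, so neither dependence nor drift is amplified. The sampling error is proportional to $\rho$, so it pays to narrow the range before polling.

## 6. Screen-and-Poll Algorithm: Approaching the Full-Feedback Rate

### 6.1. Design Intuition and Design Details

The procedure $\mathrm{SP}(v,t)$ plays actions of a node $v$ for $t$ rounds and estimates the best average reward available at $v$. It first screens all children at low accuracy, accepting the clearly good ones and discarding the clearly bad ones. It then polls the remaining children at high accuracy.

At a leaf, $\mathrm{SP}$ plays the item $t$ times and returns its average reward. Put $\Lambda_j=(1000L)^{j+1}$. At a node of height $j\ge1$, write $k=k_j$, $b=b_j$, $n=kb$, and $\Lambda=\Lambda_{j-1}$. There are two parameters: $\gamma\ge1$ limits the screening, and $\bar s\in[k]$ caps the size of the poll.

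**Algorithm 1: $\mathrm{SP}(v,t)$**

1. Set $A=\emptyset$, $U=\{\text{children of }v\}$, and $\sigma=1$. Throughout, $r=k-|A|$.
2. **Screen.** While $\sigma\sqrt t\ge\Lambda\max\{\gamma,4\sqrt{n/r}\}$, run the following phase.
   - Cover $U$ by $\lceil|U|/r\rceil$ subsets of size $r$. For each subset in turn, run the *test calls* $\mathrm{SP}(c,\lceil\Lambda^2/\sigma^2\rceil)$ on its members in parallel. Keep one estimate $z_c$ for each $c\in U$. Meanwhile, each $c\in A$ runs one call lasting the whole phase.
   - Let $\tau$ be the $r$-th largest $z_c$. Move every $c$ with $z_c>\tau+2\sigma$ from $U$ to $A$. Delete from $U$ every $c$ with $z_c<\tau-2\sigma$. Halve $\sigma$.
3. **Poll.** Draw a uniformly random $S\subseteq U$ of size $s=\min\{r,\bar s\}$. For all remaining rounds, run one call on each $c\in A\cup S$ in parallel, obtaining new estimates $z_c$.
4. Return $\frac1k\big(\sum_{c\in A}z_c+\Psi(z)\big)$.

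If $s<r$, Step 3 leaves $r-s$ *free places*. These occur only in Section 7, at nodes of height one.

### 6.2. Dynamic Regret Analysis

We cut the horizon into blocks of length $H$ and call $\mathrm{SP}$ at the root in each block. Fix a block. Let $\theta$ be the mean vector in its first round, and let $V$ be the variation inside it.

The *value* $f(v)$ of a node is the maximum of $\theta(X)/|X|$ over its actions. It equals the average of the $k$ largest values of its children. The *error* of a call is the distance between its output and $f(v)$. Its *loss* is the sum of $f(v)-\theta(X)/|X|$ over the actions $X$ it plays. In defining the loss, we regard free places as filled by the best items of $U\setminus S$ under $\theta$.

**Proposition 1.** *Let $g,g'\ge1$ and $\phi=\bar s/k$. Suppose that each call to a child, of duration $t'$, has*

- *error at most $\Lambda(1/\sqrt{t'}+V)$;*
- *loss at most $\Lambda(g\sqrt{t'}+Vt')$ if it is a test call, and at most $\Lambda(g'\sqrt{t'}+Vt')$ otherwise.*

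*Then $\mathrm{SP}(v,t)$ has loss at most*
$$102\Lambda\Big(\frac{bg}{\gamma}+g'+\gamma\phi+\sqrt{b\phi}\Big)\sqrt t+(2L+3)\Lambda Vt .\tag{2}$$
*If also $k\ge b^3$, $\bar s\ge b\max\{\gamma^2,b\}$, and the poll satisfies (1), then its error is at most $100L\Lambda(1/\sqrt t+V)$.*

The proof is in Appendix E. The error bound contains no factor of $b$. Moreover, with $g=g'=\gamma=b$ the bracket in (2) is at most $4b$. The factors $b$ of successive levels therefore do not multiply.

**Theorem 3.** *Let $k\ge b^3$. Use $\gamma=b$ and $\bar s=k$ at all nodes, and $H=\lceil(bT/B_T)^{2/3}\rceil$. The dynamic regret on $\mathcal N(h,k,b)$ is*
$$O\Big(\Lambda_h\,m\,(d/m)^{2/(3h)}B_T^{1/3}T^{2/3}\Big).$$

*Proof Sketch.* Induction on the height bounds the loss of a block of length $t$ by $\Lambda_h(b\sqrt t+Vt)$. We then sum over blocks. See Appendix F. ∎

**Remark 2 (Optimality).** Taking $k=b^3$ gives $d=m^{4/3}$, and taking $h\ge2/(3\varepsilon)$ gives the claim in the abstract. If instead $k=b^3$, $b=2^h\to\infty$, and $T\le d^{O(1)}$, Theorems 1 and 3 show that the minimax coefficient is $m^{1+o(1)}$. On the subfamily of tiles it is of order $m^{10/9}$.

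## 7. Forgetting at Two Rates: An Optimal Strategy for Category Families

### 7.1. Design Intuition and Design Details

Theorem 2 suggests that values of categories must be refreshed often, while coarse knowledge of their items can be kept longer. We therefore give only a small part of each action to the poll. The rest goes to SW-UCB, which is never restarted.

Let $K=ab^{1/3}+b$. We use two kinds of call on a category:

- a *full call* has $\gamma=\sqrt b$ and $\bar s=m$;
- a *light call* has $\gamma=b^{2/3}$ and $\bar s=\lceil m/b^{1/3}\rceil$.

The *polling rounds* of a category are the rounds spent in Step 3 of its light calls, over the whole horizon.

**Algorithm 2**

1. In each block of length $H=\lceil K^{1/3}(T/B_T)^{2/3}\rceil$, call $\mathrm{SP}$ at the root with $\gamma=\sqrt K$ and $\bar s=1$. Its test calls are light, and its final call is full.
2. Put $N=3T/K$ and $w=\lceil b^{1/3}(N/B_T)^{2/3}\rceil$. In a polling round, let $n(i)$ be the number of plays of item $i$ in the last $w$ polling rounds of its category. Let $\hat\theta(i)$ be their average reward, or $0$ if $n(i)=0$. Fill the free places with the items of the category outside $A\cup S$ that have the largest indices
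$$\hat\theta(i)+\sqrt{L/\max\{1,n(i)\}} .$$

### 7.2. Dynamic Regret Analysis

**Theorem 4.** *If $m\ge b^3$, Algorithm 2 has dynamic regret $\widetilde O(mK^{1/3}B_T^{1/3}T^{2/3})$. Hence*
$$\mathcal R^*(\mathcal C(a,b,m),B_T)=\widetilde\Theta\Big(m\big(a^{1/3}b^{1/9}+b^{1/3}\big)B_T^{1/3}T^{2/3}\Big).$$

*Proof Sketch.* With free places filled ideally, a block has loss $\widetilde O(\sqrt{KH}+VH)$. Each category has at most $N$ polling rounds, in which SW-UCB adds regret $\widetilde O(mb^{1/3}B_T^{1/3}N^{2/3})$. Outdated data can raise the cost of a poll but never enter its estimate. See Appendix G. ∎

## 8. Extensions

### 8.1. Stationary Environments

**Theorem 5.** *Every tiling family has $\mathcal R^*(\mathcal E,0)=\Omega((m+\sqrt d)\sqrt T)$. For $k\ge b^3$ and $m\ge b^3$, respectively,*
$$\mathcal R^*(\mathcal N(h,k,b),0)=\widetilde O\big(m(d/m)^{1/h}\sqrt T\big),$$
$$\mathcal R^*(\mathcal C(a,b,m),0)=\widetilde\Theta\big(m(a^{1/2}b^{1/4}+b^{1/2})\sqrt T\big).$$

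**Remark 3 (Stationary Regret Does Not Determine Dynamic Regret).** The usual restarting argument turns a stationary bound $mg\sqrt T$ into $mg^{2/3}B_T^{1/3}T^{2/3}$. For $a\ge b$, this gives the coefficient $ma^{1/3}b^{1/6}$ on the category family. The true coefficient is $ma^{1/3}b^{1/9}$.

### 8.2. Unknown Variation Budgets

The BOB method of CSZ can tune the block length in Theorem 3.

**Corollary 1.** *On $\mathcal N(h,k,b)$ with $k\ge b^3$, there is a policy that does not know $B_T$ and has dynamic regret*
$$\widetilde O\Big(m(d/m)^{2/(3h)}B_T^{1/3}T^{2/3}+m(d/m)^{1/(2h)}T^{3/4}\Big).$$

The corresponding exponents of $d/m$ in CSZ are $1/3$ and $1/4$. Both results of this section are proved in Appendix H.

## 9. Conclusion

Containing the CSZ hard instance does not make a semi-bandit problem hard. Additional actions can remove nearly the whole cost of partial feedback, and a two-level constraint already produces a new minimax exponent.

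Two questions remain open. Nearly full-feedback rates are attainable at $d=m^{4/3}$, and Theorem 1 excludes them once $d$ is polynomially larger than $m^2$. We do not know the threshold in between. We also leave open the category family with $m<b^3$.

## Appendix. Proofs

### A. Tools for the Lower Bounds

A *coin* produces independent $\pm1$ flips. For an integer $\ell\ge1$, put $\epsilon(\ell)=1/(32\sqrt\ell)$. The Kullback–Leibler divergence of a flip with mean $\epsilon$ from a fair flip is at most $\epsilon^2$. By Pinsker's inequality, $\ell$ flips with mean $\epsilon(\ell)$ are within total variation distance $1/32$ of $\ell$ fair flips.

**Lemma 2.** *Among $n$ coins, a uniformly random special coin has mean $\epsilon(\ell)$ and the others are fair. A procedure flips an adaptively chosen set of coins in each round, and may use independent side randomness. Call a coin examined once it has been flipped $\ell$ times. List the coins in the order in which they become examined, breaking ties by index. For every real $x\ge0$, the special coin appears in a position at most $x$ with probability at most $x/n+1/32$.*

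*Proof.* Draw each coin's sequence of flips in advance. The event that coin $i$ appears in a position at most $x$ depends on its own sequence only through the first $\ell$ flips. Its probability when $i$ is special thus exceeds its probability when all coins are fair by at most $1/32$. The latter probabilities sum to at most $x$. Average over $i$. ∎

**Lemma 3.** *Split the $bm$ items of a category into $m$ bins of size $b$, and give each item a coin. Independently in each bin, one uniformly random good item has mean $\epsilon(\ell)$ and the others are fair. A visit plays $m$ items and flips their coins. Let $y$ be an integer with $32\le y\le b/1024$. For any procedure with independent side randomness, the expected number of plays of good items within its first $y\ell$ visits is at most $my\ell/8$.*

*Proof.* Stop after $y\ell$ visits. At most $my$ coins are examined, so at most $32my/b\le m/32$ bins contain more than $b/32$ examined coins. By Lemma 2, in expectation at most $m/16$ bins have their good item in a position at most $b/32$ of the bin's list.

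The good item of a bin of either kind is played at most $y\ell$ times. Every other good item is unexamined, so it is played fewer than $\ell\le y\ell/32$ times. Finally, $1/32+1/16+1/32=1/8$. ∎

The next lemma is the block argument of Besbes et al. (2014).

**Lemma 4.** *Let $\lambda\ge1$, and let $P$ be a positive integer with $P=1$ or $8P\le d$. Suppose that for every $\ell$ there is a random instance on $P\ell$ rounds on which every policy has expected regret $\Omega(P\ell\cdot m\epsilon(\ell)/\lambda)$.*

*(i) If each copy in a concatenation of independent copies contributes variation at most $\epsilon(\ell)$, including the step to the next copy, then*
$$\mathcal R^*(\mathcal E,B_T)=\Omega\big(m\lambda^{-1}P^{1/3}B_T^{1/3}T^{2/3}\big).$$

*(ii) If every realization is stationary, then $\mathcal R^*(\mathcal E,0)=\Omega(m\lambda^{-1}\sqrt{PT})$.*

*Proof.* (i) Put $x=(T/(PB_T))^{2/3}\ge1$ and $\ell=\lceil x\rceil\le2x$. Then $P\ell\le2P^{1/3}T^{2/3}\le T$. Concatenate $\lfloor T/(P\ell)\rfloor$ independent copies and freeze the means afterwards. The variation is at most $T/(P\ell^{3/2})\le B_T$. Earlier copies are only side randomness for the current one. The copies cover at least $T/2$ rounds, and $\epsilon(\ell)\ge(PB_T/T)^{1/3}/64$.

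(ii) Use one copy with $\ell=\lfloor T/P\rfloor$. Then $P\ell\ge T/2$ and $\epsilon(\ell)\ge\sqrt{P/T}/32$. ∎

### B. Proof of Theorem 1

In both constructions, a tile with a coin pays $(1+\xi)/2$ on all its items, where $\xi$ is the current flip. One uniformly random coin has mean $\epsilon(\ell)$ and the others are fair. The special tile is optimal, and each item played outside it costs at least $\epsilon(\ell)/2$. Redrawing the special coin uses variation at most $\epsilon(\ell)/2$.

*The term $m$.* Give coins to two tiles, let all other items pay $0$, and play $\ell$ rounds with full feedback. Whichever coin is special, the history is within total variation distance $1/32$ of the history with fair coins. An action therefore contains in expectation at most $m/2+m/32$ items of the special tile. Lemma 4 applies with $P=\lambda=1$.

*The term $(dm)^{1/3}$.* We may assume $d\ge16m^2$, since otherwise this term is $O(m)$. Give coins to all $n=d/m$ tiles, and let $P=\lfloor d/(8m^2)\rfloor\ge2$. A round reveals at most $m$ coins, so at most $mP\le n/8$ coins are examined in $P\ell$ rounds. By Lemma 2, the special coin is unexamined with probability at least $27/32$. In that case at least $P\ell/2$ rounds miss its tile entirely. Lemma 4 applies with $\lambda=1$, and $mP^{1/3}=\Omega((dm)^{1/3})$. ∎

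### C. Proof of Theorem 2 and Remark 1

**Small $b$.** Suppose $b<2^{16}$. Giving all items of a category the same reward yields an $a$-armed bandit with rewards scaled by $m$. For $1/a\le B_T\le T/a$, Besbes et al. (2014) prove that drifting $a$-armed Bernoulli bandits have minimax regret $\Omega((aB_T)^{1/3}T^{2/3})$. This proves the theorem in this case. From now on $b\ge2^{16}$.

**The term $b^{1/3}$.** Give one category the coins of Lemma 3, and let an item whose flip is $\zeta$ pay $(1+\zeta)/2$. Let every other category copy these rewards item by item. Take $y=\lfloor b/1024\rfloor$. By Lemma 3, the expected regret in $y\ell$ rounds is at least $\frac7{16}my\ell\,\epsilon(\ell)$. Lemma 4 applies with $P=y$ and $\lambda=1$.

With a single category, this argument proves Remark 1 for $d/m\ge2^{16}$. Theorem 1 covers smaller ratios.

**The term $a^{1/3}b^{1/9}$.** Let $\lambda$ and $q$ be positive integers with $32\le q\lambda^2\le b/1024$. Put
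$$\ell'=\lambda^2\ell,\qquad\sigma=\epsilon(\ell),\qquad\delta=\epsilon(\ell')=\sigma/\lambda .$$
The instance consists of $q$ blocks of $2a\lambda\ell'$ rounds each. Its length is $P\ell$ with $P=2aq\lambda^3$, and $8P\le ab\lambda\le d$.

Each category independently receives the item coins $\zeta_i$ of Lemma 3, with the good items fixed for all $q$ blocks. Each category $c$ also has a coin $\xi_c$. Independently in each block, a uniformly random *special* category has $\mathbb E\xi_c=\delta$, and the other category coins are fair. Item $i$ of category $c$ pays
$$\tfrac12+\tfrac14(\xi_c+\zeta_i).$$
The optimal action consists of the good items of the special category. Four times the regret of a round therefore equals
$$m\delta\,\mathbf 1\{\text{the category played is not special}\}+\sigma\cdot\#\{\text{items played that are not good}\}.\tag{3}$$

Let $M_j$ be the event that the special category is visited fewer than $\ell'$ times in block $j$. Let $Q_j$ be the event that at least $a/4$ categories are each visited at least $\ell'$ times in that block. If neither occurs, the special coin is examined, with threshold $\ell'$, in a position at most $a/4$. Lemma 2 gives
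$$\Pr(M_j)+\Pr(Q_j)\ge23/32 .$$

On $M_j$, at least half the rounds of block $j$ miss the special category. The first term of (3) then sums to at least $m\sigma a\ell'$ over the block.

For the second term, let $N_{cj}$ count the visits to category $c$ in block $j$. Then
$$\sum_c\min\Big\{\sum_jN_{cj},\,q\ell'\Big\}\ge\sum_j\sum_c\min\{N_{cj},\ell'\}\ge\frac{a\ell'}4\sum_j\mathbf 1\{Q_j\}.$$
Apply Lemma 3 with $y=q\lambda^2$ to the first $q\ell'$ visits of each category. The expected number of plays of items that are not good is at least
$$\frac{ma\ell'}4\sum_j\Pr(Q_j)-\frac{maq\ell'}8 .$$
Adding the two terms, four times the expected regret is at least
$$m\sigma aq\ell'\Big(\frac{23}{128}-\frac18\Big)=\frac7{256}\,P\ell\cdot\frac{m\sigma}\lambda .\tag{4}$$

Choose $q=\lambda=\lfloor(b/1024)^{1/3}\rfloor\ge4$. A copy then contributes variation at most $(q\delta+\sigma)/4\le\sigma$. Lemma 4(i) applies, and
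$$\lambda^{-1}P^{1/3}=(2a\lambda)^{1/3}=\Omega(a^{1/3}b^{1/9}).\qquad∎$$

### D. Proof of Lemma 1

If $z_i\le z_i'+c$ for all $i\in S$, where $c\geq0$, then shifting the variable of integration gives $\Psi(z)\le\Psi(z')+rc$. It remains to compare $\Psi(f)$ with
$$\mathrm{top}_r(U)=\int_0^1\min\{r,|\{i\in U:f_i>y\}|\}\,dy .$$
The two integrands agree outside an interval of length $\rho$, and they differ by at most $r$ inside it. Put $\mu=rs/u$ and $D=\sqrt{3Lru/s}$. If $\mu<3L$, then $D>r$ and we are done.

Otherwise, sort $U$ by decreasing value. For $j\le r$, let $Y_j$ count the members of $S$ among the first $j$ elements. Its mean is $js/u\le\mu$. Chernoff bounds remain valid for sampling without replacement (Hoeffding 1963), so
$$\Pr\big(|Y_j-js/u|>\sqrt{3L\mu}\big)\le2e^{-L}.$$
With probability at least $1-2re^{-L}$, we thus have $|(u/s)Y_j-j|\le D$ for all $j\le r$. The integrands then differ by at most $D$ wherever at most $r$ values exceed $y$. At any other $y$, one integrand equals $r$ and the other lies between $\min\{r,(u/s)Y_r\}\ge r-D$ and $r$. ∎

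### E. Proof of Proposition 1

Put $\nu=\Lambda V$.

**Timing.** A phase accepts at most $r-1$ children and deletes none of the $r$ with the largest estimates. Hence $1\le r\le|U|$ always holds.

A phase lasts at most $4n\Lambda^2/(r\sigma^2)\le t/4$ rounds. The quantity $4n\Lambda^2/(r\sigma^2)$ grows by a factor of at least $4$ from one phase to the next. So screening lasts at most $t/3$ rounds, and the square roots of the phase lengths sum to at most $\sqrt t$. There are at most $L$ phases, and
$$\sum_{\text{phases}}\frac1\sigma\le\frac{2\sqrt t}{\Lambda\gamma}.\tag{5}$$

**Invariants.** Let $F=\frac1k\big(\sum_{c\in A}f(c)+\mathrm{top}_r(U)\big)$. We claim that whenever the loop condition is tested,
$$\max_Uf-\min_Uf\le12\sigma+2\nu,\qquad0\le f(v)-F\le2L\nu .\tag{6}$$
Both statements hold initially, with $F=f(v)$. Test calls give $|z_c-f(c)|\le\sigma+\nu$. The values of the children left in $U$ therefore span at most $6\sigma+2\nu$. This is the first statement after $\sigma$ is halved.

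For the second, choose numbers $f'(c)$ on $U$ with $|f'(c)-f(c)|\le\nu$ and $|f'(c)-z_c|\le\sigma$. Under $f'$, each accepted child strictly beats at least $|U|-r+1$ others, and each deleted child is strictly beaten by at least $r$ others. So the update preserves an optimal selection for $f'$. It follows that $F$ falls by at most $2\nu$ per phase.

**Loss.** Suppose a round selects the set $Z$ of children. Its loss is the *selection loss* $f(v)-\frac1k\sum_{c\in Z}f(c)$, plus $1/k$ times the sum of the losses of those children.

By (6), the selection loss in a screening round is at most $(2L+2)\nu+12\sigma r/k$. In Step 3 it is at most $(2L+2)\nu+12\sigma s/k$, because at most $s$ exchanges turn a best $r$-subset of $U$ into one containing $S$. The $V$-terms in the children's losses contribute at most $\nu t$. Together, the terms involving $\nu$ give the last term of (2). The remaining terms are as follows.

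- In one phase, the terms $12\sigma r/k$ sum to at most $48b\Lambda^2/\sigma$. There are at most $2n$ test calls, contributing at most $(2n/k)\Lambda g\sqrt2\,\Lambda/\sigma\le3bg\Lambda^2/\sigma$. By (5), these contributions total at most $102\Lambda(bg/\gamma)\sqrt t$.
- The calls on $A$ during screening contribute at most $\Lambda g'\sqrt t$. So do the calls in Step 3.
- In Step 3 the loop condition has failed, so
$$\sigma\sqrt t<\Lambda\gamma\qquad\text{or}\qquad\sigma\sqrt t<4\Lambda\sqrt{n/r}.\tag{7}$$
Use $s\le\bar s$ in the first case and $s\le\sqrt{r\bar s}$ in the second. The terms $12\sigma s/k$ then sum to at most $48\Lambda(\gamma\phi+\sqrt{b\phi})\sqrt t$.

This proves (2).

**Error.** Step 3 lasts at least $2t/3$ rounds. By (1) and (6), the error is at most
$$2L\nu+\Big(\frac{2\Lambda}{\sqrt t}+\nu\Big)+2\nu+12\sqrt{3L}\,\Gamma,\qquad\text{where }\ \Gamma=\frac\sigma k\min\big\{r,\sqrt{rn/s}\big\}.$$
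It suffices to show $\Gamma\le4\Lambda/\sqrt t$.

In the first case of (7), the inequality $r/s\le k/\bar s$ gives $\Gamma\sqrt t/\Lambda\le\gamma\sqrt{b/\bar s}\le1$. In the second case,
$$\frac{\Gamma\sqrt t}{\Lambda}\le\frac4k\min\Big\{\sqrt{nr},\frac n{\sqrt s}\Big\}.$$
If $s=r$, the minimum is at most the geometric mean $n^{3/4}$, which is at most $k$ because $k\ge b^3$. If $s=\bar s$, the minimum is at most $n/b=k$ because $\bar s\ge b^2$. ∎

### F. Proof of Theorem 3

Let $\mathcal G$ be the event that both of the following hold.

- For every item $i$ and every interval $I$ of rounds, $\big|\sum_{t\in I}(W_t(i)-\theta_t(i))\big|\le\sqrt{L|I|}$.
- Every poll satisfies (1), with the values $f$ of its block.

By Hoeffding's inequality, the first fails with probability at most $2dT^2e^{-2L}$. There are at most $dT$ polls. Each sample is uniform given the past, and the values $f$ are deterministic. By Lemma 1, the second fails with probability at most $2d^2Te^{-L}$. So the complement of $\mathcal G$ contributes $O(m)$ to the regret.

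On $\mathcal G$, a leaf call of duration $t$ has loss $0$ and error at most $\Lambda_0(1/\sqrt t+V)$. Apply Proposition 1 inductively with $g=g'=\gamma=b$ and $\phi=1$. Every call at height $j$ then has error at most $\Lambda_j(1/\sqrt t+V)$ and loss at most $\Lambda_j(b\sqrt t+Vt)$.

We now pass from loss to regret. Suppose that each root call has loss at most $\Lambda_h(g\sqrt t+Vt)$, where $1\le g\le\sqrt T$. Replacing $\theta$ by $\theta_t$ changes the regret of a round by at most $2mV$. Summing over blocks gives regret
$$O\Big(m\Lambda_h\big(gT/\sqrt H+g\sqrt T+HB_T\big)\Big).\tag{8}$$
For $H=\lceil(gT/B_T)^{2/3}\rceil$ this is $O(m\Lambda_hg^{2/3}B_T^{1/3}T^{2/3})$. Take $g=b=(d/m)^{1/h}$. ∎

### G. Proof of Theorem 4

Work on the event $\mathcal G$ of Appendix F. Let $\bar X_t$ be the action of round $t$ with its free places filled as in the definition of loss.

**Regret of the actions $\bar X_t$.** Apply Proposition 1 to a category, with $g=g'=1$. Its error conditions hold for both kinds of call, since $m\ge b^3$ and a light call has $\bar s\ge b^{8/3}\ge b\gamma^2$. So both kinds have error at most $\Lambda_1(1/\sqrt t+V)$.

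A full call has loss at most $\Lambda_1(\sqrt{bt}+Vt)$. A light call has $\phi\le2b^{-1/3}$, so its loss is at most $\Lambda_1(b^{1/3}\sqrt t+Vt)$.

At the root, apply (2) with $a$ in place of $b$, and with $g=b^{1/3}$, $g'=\sqrt b$, $\gamma=\sqrt K$, and $\phi=1$. The bracket is at most $4\sqrt K$, so the loss is at most $\Lambda_2(\sqrt{Kt}+Vt)$. By (8), the actions $\bar X_t$ have regret $\widetilde O(mK^{1/3}B_T^{1/3}T^{2/3})$.

**Cost of the free places.** We adapt the analysis of SW-UCB in CSZ to adaptively chosen rounds and constraints. Fix a category. In a root call of duration $t$ it receives at most one test call per phase, of duration at most $2\Lambda_1^2/\sigma^2\le2t/K$. The bounds $2\Lambda_1^2/\sigma^2$ grow by a factor of $4$ per phase. Hence the category has at most $N=3T/K$ polling rounds $t_1<t_2<\cdots$.

Whether an item is played in a polling round is decided before its reward is drawn. Its centered rewards at successive such plays therefore form a martingale difference sequence. By the Azuma–Hoeffding inequality, for all items simultaneously, every run of $x$ consecutive terms has sum at most $\sqrt{Lx}$ in absolute value. This fails with probability at most $2dT^2e^{-2L}$, which adds $O(m)$ to the regret.

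Let $D_p$ be the variation between rounds $t_{\max\{1,p-w\}}$ and $t_p$. Let $\beta_p(i)=\sqrt{L/\max\{1,n(i)\}}$, evaluated in round $t_p$. Then
$$|\hat\theta(i)-\theta_{t_p}(i)|\le\beta_p(i)+D_p .$$
The action $X_{t_p}$ has the largest index sum among the actions containing $A\cup S$, and $\bar X_{t_p}$ is one of those actions. Hence
$$\theta_{t_p}(\bar X_{t_p})-\theta_{t_p}(X_{t_p})\le2\sum_{i\in X_{t_p}}\beta_p(i)+2mD_p .$$

Each change of the means is counted in at most $w$ of the $D_p$, so $\sum_pD_p\le wB_T$. Within $w$ consecutive polling rounds, the $j$-th play of an item has $n(i)\ge j-1$. An item played $x_i$ times there contributes at most $3\sqrt{Lx_i}$ to the sum of the $\beta$-terms. There are $bm$ items and $\sum_ix_i\le mw$, so $\sum_i\sqrt{x_i}\le m\sqrt{bw}$. The category thus costs at most
$$6m\sqrt{Lbw}\,(N/w+1)+2mwB_T=\widetilde O\big(mb^{1/3}B_T^{1/3}N^{2/3}\big).$$
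The last step uses $N\ge bB_T$, which follows from $T\ge dB_T$ and $K\le2ab$.

Summing over the $a$ categories and using $ab^{1/3}\le K$ gives $\widetilde O(mK^{1/3}B_T^{1/3}T^{2/3})$. Theorem 2 supplies the matching lower bound. ∎

### H. Proofs of Theorem 5 and Corollary 1

**Upper bounds in Theorem 5.** Use a single block, so that $V=0$. For the uniform family, Appendix F gives loss at most $\Lambda_hb\sqrt T$. For the category family, use full calls only, and take $\gamma=a^{1/2}b^{1/4}$ at the root. Then (2), with $g=g'=\sqrt b$, gives loss $\widetilde O((a^{1/2}b^{1/4}+b^{1/2})\sqrt T)$.

**Lower bounds in Theorem 5.** The two instances of Appendix B are stationary, so Lemma 4(ii) gives $\Omega((m+\sqrt d)\sqrt T)$.

For the category family with $b<2^{16}$, use the reduction of Appendix C. Stationary $a$-armed Bernoulli bandits with $T\ge a$ have minimax regret $\Omega(\sqrt{aT})$ (Auer et al. 2002).

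For $b\ge2^{16}$, the instance with identical categories gives $\Omega(m\sqrt{bT})$ by Lemma 4(ii). In (4), take $q=1$ and $\lambda=\lfloor(b/1024)^{1/2}\rfloor$. That instance is stationary, and $\lambda^{-1}\sqrt P=\sqrt{2a\lambda}=\Omega(a^{1/2}b^{1/4})$. ∎

**Corollary 1.** Let $H_0$ be the power of two in $[b\sqrt T,2b\sqrt T)$, and cut the horizon into epochs of length $H_0$. In each epoch, EXP3 selects $H\in\{1,2,4,\dots,H_0\}$. We run the policy of Theorem 3 afresh with that block length. EXP3 then receives the total reward of the epoch divided by $mH_0$.

For each $H$, the law of this reward does not depend on earlier epochs. With $J$ choices and $M$ steps, EXP3 has expected regret $O(\sqrt{MJ\ln J})$ (Auer et al. 2002). It therefore costs $\widetilde O(m\sqrt{H_0T})=\widetilde O(m\sqrt b\,T^{3/4})$ relative to any fixed $H$. Apply (8) with $g=b$ and with $H$ within a factor of two of $\min\{H_0,(bT/B_T)^{2/3}\}$. ∎
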